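# Rate-Equivocation Trade-offs for the Gaussian Cognitive Radio Channel with Two Confidential Messages

Claude

*Autonomous unpublished manuscript*

***Abstract*—For the Gaussian Cognitive Radio Channel (CRC) with weak interference, Farsani and Ebrahimpour found the capacity-equivocation region when only the cognitive message is confidential. With two confidential messages they solved a degraded case, in which the primary equivocation is zero. We study two confidential messages in their model, where the primary encoder is deterministic. For all gains and powers, we determine the optimal trade-off among the sum rate, the primary rate and both equivocation rates. This gives the maximum of every nonnegatively weighted sum of the four rates in which the cognitive rate weighs no more than the primary rate. Under weak interference we also find the best equivocations at every Pareto-optimal rate pair and, under an explicit low-power condition, the whole four-dimensional Pareto boundary. The entire capacity-equivocation region is found when the primary receiver sees no interference. The secrecy capacity region is found when the product of the cross gains is at most 1/2 and the full-power interference at the cognitive receiver is at least the cognitive power. The first result also has a counterpart for every finite-alphabet semi-deterministic CRC. The entire region for general gains remains open.**

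***Keywords*—Cognitive Radio Channel; Equivocation; Extremal Inequality; Dirty Paper Coding.**

## I. INTRODUCTION

A cognitive transmitter that knows the message of a licensed user can share that user's band. It can relay the licensed message and precode its own against the resulting interference. Devroye, Mitran and Tarokh [2] modeled this situation by the CRC, and the capacity region of the Gaussian CRC with weak interference was found in [3], [4]. Sharing a band also lets each receiver overhear the other user, so it is natural to ask how much of each message stays hidden.

Following Wyner [5] and Csiszár and Körner [6], this is measured by equivocation. Liang et al. [7] solved a cognitive model in which the cognitive receiver decodes both messages, and Watanabe and Oohama [8] added a randomness constraint to it. In that model the primary message cannot be confidential. Bounds for related models appear in [9], [10]. Exact Gaussian results are known when a single encoder controls all transmit antennas [11], [12].

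The closest work is that of Farsani and Ebrahimpour [1], who gave inner and outer bounds for the CRC with two confidential messages. For the Gaussian channel, they solved weak interference with only the cognitive message confidential [1, Th. 7]. They also solved all gains with the cognitive message perfectly secret and the primary message unprotected [1, Cor. 3]. Their Gaussian theorem with two confidential messages [1, Th. 3] concerns a degraded channel that allows the primary user no secrecy. To our knowledge, no exact Gaussian result for this model has both equivocations positive.

In this paper we obtain such results. We derive Gaussian outer and inner bounds (Theorems 1 and 2) which, under weak interference, differ in a single scalar parameter. For every Gaussian CRC they give the optimal trade-off among the sum rate, the primary rate and the two equivocations (Theorem 3). Theorems 4 and 5 add the primary equivocation to [1, Th. 7], in the cases listed in the abstract. Theorem 6 treats perfect secrecy under the stated conditions on gains and powers. These results show that neither general bound of [1] is tight. Theorem 7 gives the trade-off of Theorem 3 for semi-deterministic channels, without the entropy condition assumed in [1, Th. 5].

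The main tool is an extremal inequality (Lemma 1) in which one covariance matrix controls three information quantities, one of them conditioned on the primary input. Its unconditioned part is of the type introduced by Liu and Viswanath [13]. The proof adapts the rotation method of Geng and Nair [14], which Gohari and Nair [15] applied to a related interference problem. Our bounds also account for the leakage that a deterministic encoder cannot avoid, an effect studied for other channels in [8], [16], [17].

Section II fixes the model, Section III presents the results, and the longer proofs are in the Appendix.

## II. PRELIMINARIES AND DEFINITIONS

Logarithms are binary, $\psi(x)=\frac12\log(1+x)$, $[x]_+=\max\{x,0\}$, and $\preceq$ is the positive semidefinite order. The Gaussian CRC is

$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2, \tag{1}$$

with memoryless standard Gaussian noises and constraints $\mathbb E\|X_k^n\|^2\le nP_k$, where $P_1,P_2>0$. Negating $X_1$ and $Y_1$ replaces $(a,b)$ by $(-a,-b)$, so **we assume $b\ge0$ throughout**. Weak interference means $b<1$.

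The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. As in [1], the primary codeword $X_2^n$ is a deterministic function of $M_2$, and the cognitive codeword $X_1^n$ is a stochastic function of $(M_1,M_2)$. Receiver $k$ decodes $M_k$.

***Definition 1:*** A quadruple $(R_1,R_2,R_{e,1},R_{e,2})\in\mathbb R_+^4$ is achievable if some sequence of codes of rates $R_1,R_2$ has vanishing error probability and

$$R_{e,1}\le\liminf \tfrac1nH(M_1|Y_2^n),\qquad R_{e,2}\le\liminf\tfrac1nH(M_2|Y_1^n).$$

The closure of the achievable set is the *capacity-equivocation region* $\mathcal C$. The *secrecy capacity region* is $\{(R_1,R_2):(R_1,R_2,R_1,R_2)\in\mathcal C\}$.

***Definition 2:*** A demand $(r,r_2,e_1,e_2)\in\mathbb R_+^4$ is *feasible* if some point of $\mathcal C$ satisfies $R_1+R_2\ge r$, $R_2\ge r_2$, $R_{e,1}\ge e_1$ and $R_{e,2}\ge e_2$.

Let $g_1=(1,a)^T$ and $g_2=(b,1)^T$. For a $2\times2$ matrix $K\succeq0$ and a number $S\ge0$, put

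$$\psi_k(K)=\psi(g_k^TKg_k),\qquad \delta(S)=\psi(S)-\psi(b^2S),\qquad \sigma(K)=\min_{\beta}\,(1,-\beta)K(1,-\beta)^T .$$

The function $\sigma$ is monotone and upper semicontinuous, and $\sigma(K)$ is the largest $S$ with $\mathrm{diag}(S,0)\preceq K$. For $b<1$, $\delta$ is strictly increasing.

***Definition 3:*** A triple $(K,L,S)$ is *admissible* if

$$S\ge0,\qquad \mathrm{diag}(S,0)\preceq L\preceq K,\qquad K_{11}\le P_1,\quad K_{22}\le P_2 .$$

Write $E(L,S)=[\psi_2(L)-\psi_1(L)+\delta(S)]_+$. For $\bar S\ge0$, let $\mathfrak R(K,L,S,\bar S)$ be the set of quadruples in $\mathbb R_+^4$ with

$$\begin{aligned}
R_1&\le\delta(S)+\psi(b^2\bar S), & R_2&\le\psi_2(K)-\psi(b^2\bar S),\\
R_{e,1}&\le\min\{R_1,[\delta(S)]_+\}, & R_{e,2}&\le\min\{R_2,E(L,S)\},\\
R_{e,2}&\le\big[R_2-\psi_1(L)+\delta(S)+\psi(b^2\bar S)\big]_+ .
\end{aligned}\tag{2}$$

## III. MAIN RESULTS

We first state the outer bound.

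***Theorem 1)*** *(a) If $b<1$, every point of $\mathcal C$ lies in $\mathfrak R(K,L,S,\bar S)$ for some admissible triple and some $\bar S\in[S,\sigma(K)]$.*

*(b) If $b\ge1$, every point of $\mathcal C$ satisfies $R_{e,1}=0$, $R_1+R_2\le\psi_2(K)$ and $R_{e,2}\le E(L,0)$ for some admissible $(K,L,0)$.*

The inner bound is the region (2) with $\bar S=S$.

***Theorem 2)*** *For all gains and every admissible triple, $\mathfrak R(K,L,S,S)\subseteq\mathcal C$.*

Both theorems are proved in the Appendix. In the coding scheme, the two transmitters jointly send $M_2$ in two layers, with covariances $K-L$ and $L-\mathrm{diag}(S,0)$. The second layer provides the primary equivocation. The cognitive transmitter adds a dirty paper codeword [18] of power $S$.

Our main result holds without any condition on the channel.

***Theorem 3)*** *For all $a,b,P_1,P_2$, a demand $(r,r_2,e_1,e_2)$ is feasible if and only if some admissible triple satisfies*

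$$r\le\psi_2(K)+\delta(S),\quad r_2\le\psi_2(K)-\psi(b^2S),\quad e_1\le[\delta(S)]_+,\quad e_2\le E(L,S). \tag{3}$$

*Consequently, for $0\le\lambda_1\le\lambda_2$ and $\mu_1,\mu_2\ge0$, the maximum of $\lambda_1R_1+\lambda_2R_2+\mu_1R_{e,1}+\mu_2R_{e,2}$ over $\mathcal C$ equals*

$$\max_{(K,L,S)\ \mathrm{admissible}}\Big\{\lambda_1\psi(S)+\lambda_2\big(\psi_2(K)-\psi(b^2S)\big)+\mu_1[\delta(S)]_++\mu_2E(L,S)\Big\}. \tag{4}$$

*Proof of Theorem 3)* We have $\psi_2(K)\ge\psi_2(L)$ and $\psi_1(L)\ge\psi(S)$. Hence the point

$$\big(\psi(S),\ \psi_2(K)-\psi(b^2S),\ [\delta(S)]_+,\ E(L,S)\big) \tag{5}$$

lies in $\mathfrak R(K,L,S,S)$. It meets every demand that satisfies (3).

For the converse with $b<1$, use Theorem 1(a). The parameter $\bar S$ cancels in the sum of the two rate bounds, and $\bar S\ge S$ gives the bound on $r_2$. For $b\ge1$, Theorem 1(b) gives (3) with $S=0$. Finally, (4) follows from $\lambda_1R_1+\lambda_2R_2=\lambda_1(R_1+R_2)+(\lambda_2-\lambda_1)R_2$. ■

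For $b\ge1$, (3) reduces to the trade-off of a two-antenna wiretap channel [12]. The substance of the theorem is the case $b<1$, where both equivocations can be positive.

***Corollary 1)*** *For all gains and powers and all $r_1,r_2,e_2\ge0$, $\mathcal C$ has a point with $R_1=R_{e,1}=r_1$, $R_2\ge r_2$ and $R_{e,2}\ge e_2$ if and only if some admissible triple satisfies*

$$r_1\le[\delta(S)]_+,\qquad r_2\le\psi_2(K)-\psi(b^2S),\qquad e_2\le E(L,S).$$

*Proof of Corollary 1)* Necessity follows from Theorem 3. For sufficiency, lower the first and third coordinates of (5) to $r_1$. The point stays in $\mathfrak R(K,L,S,S)$. ■

The case $e_2=0$ is [1, Cor. 3].

***Remark 1:*** The range $\lambda_1\le\lambda_2$ cannot be enlarged if (4) is to hold for all channels and all $\mu_1,\mu_2$. Let $\lambda_1>\lambda_2\ge0$ and $\mu_2>\lambda_1-\lambda_2$. Take $a=0$, $b=1$, $P_2=1$ and $P_1\to\infty$. Independent codebooks, with receiver 2 decoding $M_1$ first, achieve $(\psi(P_1/2),\psi(1),0,\psi(1))$. The weighted sum at this point is

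$$\lambda_1\psi(P_1)+(\mu_2+\lambda_2-\lambda_1)\psi(1)+o(1).$$

Since $1+g_2^TLg_2\le(\sqrt{1+L_{11}}+1)^2$ and $L_{11}\ge S$, the objective in (4) is at most

$$\lambda_2\psi(P_1)+(\lambda_1-\lambda_2)\psi(S)+\mu_2\log\big(1+(1+S)^{-1/2}\big)+o(1).$$

Treating $S\le\sqrt{P_1}$ and $S>\sqrt{P_1}$ separately shows that this is at most $\lambda_1\psi(P_1)+o(1)$.

We now turn to results that involve $R_1$ itself. The first is a complete region.

***Theorem 4)*** *If $b=0$, then for all $a,P_1,P_2$, $\mathcal C$ is the union over $0\le S\le P_1$ and $0\le t\le\sqrt{P_2}$ of the quadruples in $\mathbb R_+^4$ with $R_{e,1}\le R_1\le\psi(S)$, $R_2\le\psi(P_2)$ and*

$$R_{e,2}\le\left[\min\{R_2,\psi(t^2)\}-\psi\!\left(\frac{\big[|a|t-\sqrt{P_1-S}\big]_+^2}{1+S}\right)\right]_+ .$$

*Proof of Theorem 4)* For $b=0$, (2) does not depend on $\bar S$, so Theorems 1 and 2 coincide. All bounds are nondecreasing in $S$ and $K_{22}$, so we may take $S=\sigma(L)$ and $K_{22}=P_2$. Then $L=\mathrm{diag}(S,0)+ww^T$, where $w=(u,t)^T$, $u^2\le P_1-S$ and $0\le t\le\sqrt{P_2}$. Minimizing $|u+at|$ over $u$ gives the result. ■

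Next let $0<b<1$. For $\alpha\in[0,1]$, put $w_\alpha=(\sqrt{(1-\alpha)P_1},\sqrt{P_2})^T$ and $K_\alpha=\mathrm{diag}(\alpha P_1,0)+w_\alpha w_\alpha^T$. Let $\rho(\alpha)$ be the quadruple with coordinates

$$\begin{aligned}
\rho_1(\alpha)&=\psi(\alpha P_1), & \rho_2(\alpha)&=\psi\!\left(\frac{(g_2^Tw_\alpha)^2}{1+\alpha b^2P_1}\right),\\
\rho_{e,1}(\alpha)&=\delta(\alpha P_1), & \rho_{e,2}(\alpha)&=\left[\rho_2(\alpha)-\psi\!\left(\frac{(g_1^Tw_\alpha)^2}{1+\alpha P_1}\right)\right]_+ .
\end{aligned}$$

The first three are the bounds of [1, Th. 7]. The pairs $(\rho_1(\alpha),\rho_2(\alpha))$ form the Pareto boundary of the ordinary capacity region. Also put

$$\eta=\frac{b^2(1+P_1)}{1+b^2P_1},\qquad G_\alpha=\frac{1+g_2^TK_\alpha g_2}{1+g_1^TK_\alpha g_1}.$$

***Theorem 5)*** *Let $0<b<1$.*

*(a) For all $a,P_1,P_2$ and $\alpha$, the point $(\rho_1(\alpha),\rho_2(\alpha),R_{e,1},R_{e,2})\in\mathbb R_+^4$ lies in $\mathcal C$ if and only if $R_{e,k}\le\rho_{e,k}(\alpha)$ for $k=1,2$.*

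*(b) Suppose that both $G=G_0$ and $G=G_1$ satisfy*

$$B:=b-aG\ge0,\qquad \begin{pmatrix}(1-\eta)B\sqrt{P_2/P_1}+b^2-G&-\eta B\\-\eta B&1-a^2G\end{pmatrix}\succeq0. \tag{6}$$

*Then every point of $\mathcal C$ is coordinatewise dominated by some $\rho(\alpha)$. These points form the Pareto boundary of $\mathcal C$.*

The proof is in the Appendix.

***Remark 2:*** As $P_1\to0$, both $G_0$ and $G_1$ tend to $(1+P_2)/(1+a^2P_2)$. Therefore (6) holds for all small $P_1$ whenever $|a|<1$ and $a(1+P_2)<b(1+a^2P_2)$. This includes every $a\in(-1,0]$. A numerical example satisfying (6) is $a=-\frac12$, $b=\frac12$, $P_1=0.1$, $P_2=1$.

Perfect secrecy of the primary message needs a separate converse, also given in the Appendix.

***Theorem 6)*** *Let $ab\le\frac12$ and $a^2P_2\ge P_1$. The secrecy capacity region is the union over $0\le S\le P_1$ of the nonnegative pairs with*

$$R_1\le[\delta(S)]_+,\qquad R_2\le\psi\!\left(\frac{(1-ab)^2(P_1-S)}{a^2(1+b^2S)}\right). \tag{7}$$

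*If also $b<1$, then $(R_1,R_2,R_{e,1},R_2)\in\mathbb R_+^4$ lies in $\mathcal C$ if and only if, for some $S\in[0,P_1]$, we have $R_1\le\psi(S)$, $R_{e,1}\le\min\{R_1,\delta(S)\}$, and $R_2$ obeys the bound in (7).*

***Remark 3:*** Neither general bound of [1] is tight.

1. For $b\le1$, $Y_2$ is a degraded version of $Y_1$ given $X_2$, so the inner bound [1, Th. 4] gives $R_{e,2}=0$. Theorem 2 gives $R_{e,2}>0$ whenever $ab\ne1$. To see this, take $S=0$ and $K=L=ww^T$, with $w$ a small multiple of $(-a,1)^T$.
2. The outer bound [1, Th. 1] is closed under lowering $R_2$ to $R_{e,2}$, but $\mathcal C$ is not. For $a=1$, $b=0$, $P_1=1$ and $P_2=4$, Theorem 4 achieves $R_{e,2}=\frac12\log\frac52$. By Theorem 6, $R_2=R_{e,2}$ forces $R_2\le\frac12\log2$.

Our last theorem is the discrete counterpart of Theorem 3. It does not assume condition (11) of [1].

***Theorem 7)*** *Consider a finite-alphabet CRC with $Y_1=f(X_1,X_2)$. Its feasible demands form the closure of the set of $(r,r_2,e_1,e_2)\in\mathbb R_+^4$ with*

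$$\begin{aligned}
r&\le I(V;Y_2)+H(Y_1|V), & r_2&\le I(V;Y_2),\\
e_1&\le H(Y_1|V,Y_2), & e_2&\le[I(V;Y_2|W)-I(V;Y_1|W)]_+
\end{aligned}$$

*for some finite-alphabet $P_{WVX_1X_2}$ under which $W$ and $X_2$ are functions of $V$.*

The proof is in the Appendix.

## CONCLUSION

For every Gaussian CRC with a deterministic primary encoder, we found the optimal trade-off among the sum rate, the primary rate and both equivocations. The same trade-off was found for finite-alphabet semi-deterministic channels. The entire region, the Pareto boundary and the secrecy capacity region were obtained under the conditions of Theorems 4, 5(b) and 6, respectively.

We have not determined $\mathcal C$ for general gains. Remark 1 shows that further coding schemes are needed when the cognitive rate has the larger weight. The case of a stochastic primary encoder is also not covered.

## APPENDIX

Only the marginal channels affect $\mathcal C$. For $b<1$ we may therefore take $Z_2=bZ_1+\sqrt{1-b^2}\,Z_0$, with $Z_0$ an independent standard Gaussian. Then

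$$Y_2=bY_1+(1-ab)X_2+\sqrt{1-b^2}\,Z_0. \tag{A1}$$

Let $c_0=\frac12\log 2\pi e(1-b^2)$. Suppose that $M$ determines $X_2^n$ and that $(M,X_1^n)$ is independent of the noise. By (A1),

$$I(X_1^n;Y_1^n|M)-I(X_1^n;Y_2^n|M)=I(X_1^n;Y_1^n|Y_2^n,M)=h(Y_1^n|Y_2^n,M)-nc_0. \tag{A2}$$

***Proof of Theorem 1)*** We first prove the extremal inequality.

*Lemma 1) Let $\mathbf X_t=(X_{1,t},X_{2,t})^T$, $t=1,\dots,n$, have any joint law with finite second moments and be independent of the noise. Put*

$$K=\tfrac1n\textstyle\sum_t\mathbb E\,\mathbf X_t\mathbf X_t^T,\qquad H_k=\tfrac1nI(\mathbf X^n;Y_k^n),\qquad D=\tfrac1n\big[I(X_1^n;Y_1^n|X_2^n)-I(X_1^n;Y_2^n|X_2^n)\big].$$

*Then a single matrix $L$ with $0\preceq L\preceq K$ satisfies*

$$H_2-H_1\le\psi_2(L)-\psi_1(L),\qquad H_1\ge\psi_1(L),\qquad\text{and, if } b<1,\quad D\le\delta(\sigma(L)).$$

*Proof of Lemma 1)* We use two known facts. Mutual information is lower semicontinuous under weak convergence. Also, if random vectors $A_j$ converge weakly to $A$ with bounded second moments, and $Z$ is an independent standard Gaussian vector, then $h(A_j+Z)\to h(A+Z)$ [14, Appendix].

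Assume first that $ab\ne1$. Fix a matrix $\Lambda\succ0$ and a probability vector $\tau\in\mathbb R^3$. If $b\ge1$, we set $\tau_3=0$ and omit third components throughout. Define

$$F_n=n\big[\tau_1(H_2-H_1)-\tau_2H_1+\tau_3D-\operatorname{tr}\Lambda K\big],\qquad v=\sup F_1,$$

where the supremum is over all input laws on $\mathbb R^2$ with finite second moments.

*Step 1: Reduction to one letter.* Let $W_t=(Y_1^{t-1},Y_{2,t+1}^n)$. Telescoping, as in [6], gives

$$h(Y_2^n)-h(Y_1^n)=\textstyle\sum_t\big[h(Y_{2,t}|W_t)-h(Y_{1,t}|W_t)\big]. \tag{A3}$$

The chain rule gives $h(Y_1^n)\ge\sum_th(Y_{1,t}|W_t)$ and, for $b<1$,

$$h(Y_1^n|Y_2^n,X_2^n)\le\textstyle\sum_th(Y_{1,t}|Y_{2,t},X_{2,t},W_t).$$

The noise at time $t$ is independent of $(\mathbf X_t,W_t)$, and translating an input does not change the information terms. Let $m_t=\mathbb E[\mathbf X_t|W_t]$, and apply $F_1\le v$ to the conditional law of $\mathbf X_t-m_t$ given $W_t$. Together with (A2), this yields

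$$F_n\le nv-\textstyle\sum_t\mathbb E\,m_t^T\Lambda m_t. \tag{A4}$$

*Step 2: A maximizer exists.* The information terms of $F_1$ grow at most logarithmically in $\operatorname{tr}K$. A maximizing sequence therefore has bounded second moments and a weakly convergent subsequence. Along it, $H_1$ and $H_2$ converge. The terms $-\operatorname{tr}\Lambda K$ and $D=h(Y_1)-I(Y_1;Y_2,X_2)-c_0$ are upper semicontinuous, so the limit attains $v$. Every maximizer has mean zero, because $\Lambda\succ0$.

*Step 3: Rotation.* Let $\mathbf X,\mathbf X'$ be independent maximizers with covariances $L,L'$. For any angle $\theta$, consider the two-letter input

$$\mathbf A=\mathbf X\cos\theta+\mathbf X'\sin\theta,\qquad \mathbf B=-\mathbf X\sin\theta+\mathbf X'\cos\theta .$$

The noise is invariant under this rotation, so $F_2(\mathbf A,\mathbf B)=F_2(\mathbf X,\mathbf X')=2v$. By (A4),

$$\mathbb E[\mathbf A\,|\,g_2^T\mathbf B+Z_{2,2}]=0,\qquad \mathbb E[\mathbf B\,|\,g_1^T\mathbf A+Z_{1,1}]=0. \tag{A5}$$

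Taking correlations at $\theta=\pi/4$ gives $(L'-L)g_1=(L'-L)g_2=0$. Since $ab\neq1$, the vectors $g_1,g_2$ are linearly independent. Thus **all maximizers have the same covariance**.

Now let $\mathbf X'$ be a copy of $\mathbf X$, and let $\varphi$ be the characteristic function of $g_1^T\mathbf X$. The second identity in (A5) gives $\mathbb E[g_1^T\mathbf B\,e^{i\omega g_1^T\mathbf A}]=0$ for all $\omega$ and $\theta$. Hence

$$\frac{\partial}{\partial\theta}\big[\varphi(\omega\cos\theta)\,\varphi(\omega\sin\theta)\big]=0 .$$

It follows that $\varphi(\omega)=\varphi(\omega/\sqrt2)^2$. Iterating this identity and applying the central limit theorem shows that $g_1^T\mathbf X$ is Gaussian.

A maximizer therefore has $H_1=\psi_1(L)$. Gaussian laws maximize entropy and conditional entropy at fixed covariance, so it also has $H_2\le\psi_2(L)$ and, by (A2), $D\le\delta(\sigma(L))$. Gaussian inputs attain these values. Consequently

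$$v=\max_{L\succeq0}\big\{\tau_1(\psi_2(L)-\psi_1(L))-\tau_2\psi_1(L)+\tau_3\delta(\sigma(L))-\operatorname{tr}\Lambda L\big\}, \tag{A6}$$

and the maximizing $L$ is unique.

*Step 4: Removing the multipliers.* Return to the given $n$-letter input. Let

$$\Delta(L)=\big(\psi_2(L)-\psi_1(L)-H_2+H_1,\ \ H_1-\psi_1(L),\ \ \delta(\sigma(L))-D\big).$$

Fix $\epsilon>0$. For $p=(\tau,\Lambda)$ with $\Lambda\succeq0$, put

$$\mathcal L(L,p)=\tau\cdot\Delta(L)-\epsilon\operatorname{tr}L+\operatorname{tr}\Lambda(K+\epsilon I-L),\qquad \Phi(p)=\max_{L\succeq0}\mathcal L(L,p).$$

Apply (A4) and (A6) with $\Lambda+\epsilon I$. They show that the maximizer is unique and that

$$\Phi(p)\ge\epsilon\operatorname{tr}\Lambda-\epsilon\operatorname{tr}K .$$

Thus $\Phi$ is coercive. It is also lower semicontinuous, being a supremum of affine functions, so it has a minimizer $p^*$. Let $L^*$ be the maximizer at $p^*$.

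Given any $p$ and $s\in(0,1)$, let $L_s$ be the maximizer at $(1-s)p^*+sp$. Then

$$\Phi(p^*)\le(1-s)\mathcal L(L_s,p^*)+s\,\mathcal L(L_s,p).$$

Since $\mathcal L(L_s,p^*)\le\Phi(p^*)$, we get $\mathcal L(L_s,p)\ge\Phi(p^*)$. Since $\mathcal L(L_s,p)\le\Phi(p)$, we also get $\mathcal L(L_s,p^*)\to\Phi(p^*)$ as $s\to0$. The function $\mathcal L(\cdot,p^*)$ is upper semicontinuous, tends to $-\infty$ at infinity, and has a unique maximizer. Hence $L_s\to L^*$, and upper semicontinuity gives

$$\mathcal L(L^*,p)\ge\Phi(p^*)\ge-\epsilon\operatorname{tr}K\qquad\text{for every }p .$$

Letting $\Lambda$ grow shows that $L^*\preceq K+\epsilon I$. Taking $\Lambda=0$ and $\tau$ a unit vector shows that each component of $\Delta(L^*)$ is at least $-\epsilon\operatorname{tr}K$. Any limit point of $L^*$ as $\epsilon\to0$ has the required properties.

If $ab=1$, apply the result to gains $a_j\to a$ with $a_j\ne a$. The quantities $H_2$ and $D$ do not depend on $a$, and $H_1$ is continuous in $a$. A limit point of the resulting matrices works. ■

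We return to Theorem 1. By a diagonal argument, each point of $\mathcal C$ is approached by a single sequence of codes. For each code, take $K,H_k,D,L$ from Lemma 1 and put $C_k=\frac1nI(X_1^n;Y_k^n|M_2)$. Then $\frac1nI(M_2;Y_k^n)=H_k-C_k$ and $H_2\le\psi_2(K)$. Fano's inequality and the definition of equivocation give, up to $o(1)$ terms,

$$R_1\le C_1,\qquad R_2\le H_2-C_2,\qquad R_{e,2}\le R_2-H_1+C_1\le H_2-H_1+C_1-C_2. \tag{A7}$$

Fano's inequality also gives $nR_{e,1}\le H(M_1|Y_2^n,M_2)+o(n)$.

Let $b\ge1$. Given $M_2$, the output $Y_1^n$ is a degraded version of $Y_2^n$. Hence $C_1\le C_2$ and $H(M_1|Y_2^n,M_2)\le H(M_1|Y_1^n,M_2)=o(n)$. With (A7) and Lemma 1, this gives the inequalities of part (b) up to $o(1)$.

Let $b<1$. By Fano's inequality and (A2),

$$nR_{e,1}\le I(M_1;Y_1^n|Y_2^n,M_2)+o(n)\le n(C_1-C_2)+o(n). \tag{A8}$$

Because $M_2$ determines $X_2^n$, (A2) also gives $0\le C_1-C_2\le D\le\delta(\sigma(L))$. Therefore $C_1-C_2=\delta(S)$ for some $S\in[0,\sigma(L)]$, and $(K,L,S)$ is admissible. The conditional entropy power inequality, applied to (A1), gives

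$$2^{2C_2}\ge b^22^{2C_1}+1-b^2. \tag{A9}$$

Substituting $2^{2C_1}=2^{2C_2}(1+S)/(1+b^2S)$ yields $C_2\ge\psi(b^2S)$. On the other hand, $h(Y_2^n|M_2)\le h(b(X_1^n-\beta X_2^n)+Z_2^n)$ for every $\beta$, so $C_2\le\psi(b^2\sigma(K))$. Thus, for some $\bar S\in[S,\sigma(K)]$,

$$C_2=\psi(b^2\bar S),\qquad C_1=\delta(S)+\psi(b^2\bar S).$$

Now (A7), (A8), Lemma 1 and the trivial bounds $R_{e,k}\le R_k$ give (2) up to $o(1)$.

In both cases the parameters range over a compact set and the bounds are continuous in them. Passing to a subsequence completes the proof. ■

***Proof of Theorem 2)*** Let $\phi_\nu$ be the density of $\mathcal N(0,\nu I_n)$. We use three standard tools.

1. *Lattice dirty paper codes* [19], [20]. For $S>0$ and any rate below $\psi(S)$, there are codes with a shared random dither and the following properties. The law of the codeword $\tilde X$ depends neither on the transmitted index nor on the interference $s^n$ known to the encoder. Also $\mathbb E\|\tilde X\|^2=nS$, and $\|\tilde X\|^2\le n(S+o(1))$ surely. The index is decoded from $\tilde X+s^n+Z_1^n$ with error probability tending to zero, uniformly in the index and in $s^n$.
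2. *Gaussian codebooks in arbitrary noise* (cf. [21]). Suppose the additive noise is independent of the codebook and message, and its energy per symbol tends to $\nu$ in probability. Then i.i.d. $\mathcal N(0,P)$ codebooks achieve every rate below $\psi(P/\nu)$. Indeed, one can threshold the ratio $\phi_\nu(y-x)/\phi_{P+\nu}(y)$. Its normalized logarithm tends to $\psi(P/\nu)$ for the true codeword. For any other codeword the ratio has mean one, so Markov's inequality and the union bound apply.
3. *Leftover hashing* [22]. Suppose $P_{J|O}(J|O)\le2^{-\kappa_n}$ with probability tending to one, and $\kappa_n-k_n\to\infty$. Then every two-universal family with $k_n$ output bits has a member whose value at $J$ is within $o(1)$, in total variation, of being uniform and independent of $O$.

Fix a point of $\mathfrak R(K,L,S,S)$. The set $\mathcal C$ is closed and the bounds are continuous, so by scaling the triple we may assume $K_{kk}<P_k$. Put

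$$R'=\min\{R_2,\psi_2(L)-\psi(b^2S)\},\qquad R_0=R_2-R'\le\psi_2(K)-\psi_2(L).$$

Fix $\epsilon>0$. Let $M_2=(M_0,M')$, with rates $[R_0-\epsilon]_+$ and $[R'-\epsilon]_+$. Let $J$ be an independent uniform binary string of rate $[\psi(S)-\epsilon]_+$. We embed $M_1$ in $J$ at the end.

*Codebooks and encoding:* Draw independent $2\times n$ arrays $A(m_0)$ and $B(m')$, with i.i.d. columns of laws $\mathcal N(0,K-L)$ and $\mathcal N(0,L-\mathrm{diag}(S,0))$ respectively. Transmitter $k$ sends row $k$ of $A(M_0)+B(M')$. The cognitive transmitter adds the dirty paper codeword $\tilde X$ for the index $J$ and the interference $g_1^T(A+B)$. If $S=0$, it adds nothing.

*Decoding:* Receiver 1 decodes $J$ by Tool 1. Because of the dither, $\tilde X$ is independent of $M_2$ and of both Gaussian codebooks. By Tool 2, receiver 2 decodes $M_0$ in noise of power $1+g_2^TLg_2$, and then $M'$ in noise of power $1+b^2S$.

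The energies per symbol of $X_1^n$, $X_2^n$ and $Y_1^n-g_1^TA(M_0)$ converge in $L^1$ to $K_{11}$, $K_{22}$ and $1+g_1^TLg_1$. By Markov's inequality, we can fix the dither and codebooks so that the error probability vanishes and the three mean energies have these limits. The power constraints then hold for large $n$.

*Equivocation of $M_2$:* The maximum entropy bound and Fano's inequality give

$$\begin{aligned}
h(Y_1^n|M_0)-h(Z_1^n)&\le n\psi_1(L)+o(n),\\
h(Y_1^n|M_2)-h(Z_1^n)&\ge I(J;Y_1^n|M_2)\ge n(\psi(S)-\epsilon)-o(n).
\end{aligned}$$

Subtracting bounds $I(M';Y_1^n|M_0)$, and therefore

$$\tfrac1nH(M_2|Y_1^n)\ge\tfrac1nH(M'|Y_1^n,M_0)\ge R'-\psi_1(L)+\psi(S)-2\epsilon-o(1).$$

By the choice of $R'$, the quantity $[R'-\psi_1(L)+\psi(S)]_+$ is exactly the largest $R_{e,2}$ that (2) allows when $\bar S=S$.

*Equivocation of $M_1$:* Given $M_2$, the output $Y_2^n$ is equivalent to $N=b\tilde X+Z_2^n$. With probability tending to one,

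$$p(N|M_2)\ge2^{-n\epsilon}\phi_{1+b^2S}(N),\qquad \frac{\phi_1(Z_2^n)}{\phi_{1+b^2S}(N)}\le2^{n(\psi(b^2S)+\epsilon)}.$$

The first inequality fails with probability at most $2^{-n\epsilon}$, and the second follows from the energy bound on $\tilde X$. By Bayes' rule, on this event the posterior probability of $J$ given $(M_2,Y_2^n)$ is at most $2^{-n(\delta(S)-3\epsilon)}$.

Let $k_n=n[\min\{R_1,\delta(S)\}-4\epsilon]_+$. For a uniformly random invertible binary matrix $\Pi$, the first $k_n$ bits of $\Pi J$ form a two-universal hash. Fix $\Pi$ by Tool 3. Let $M_1$ be the first $n[R_1-\epsilon]_+$ bits of $\Pi J$, and let the cognitive encoder choose the other bits at random. Then $J$ is still uniform and independent of $M_2$, so the preceding analysis is unchanged. Moreover, $H(M_1|Y_2^n)\ge k_n-o(n)$. Letting $\epsilon\to0$ completes the proof. ■

***Proof of Theorem 5)*** Theorem 2, with $K=L=K_\alpha$ and $S=\alpha P_1$, achieves $\rho(\alpha)$. It also achieves all smaller equivocations at the same rates.

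Take any point of $\mathcal C$, with parameters from Theorem 1(a). Define $S'$ by $\psi(S')=\delta(S)+\psi(b^2\bar S)$. Then $S\le S'\le\bar S$, and $S'=\bar S$ only if $S=\bar S$. The matrix $K-\mathrm{diag}(\bar S,0)\succeq0$ has diagonal entries at most $P_1-\bar S$ and $P_2$. Hence

$$R_1\le\psi(S'),\qquad R_{e,1}\le\delta(S'),\qquad R_2\le\rho_2(\bar S/P_1). \tag{A10}$$

Equality in the last bound requires $K=K_{\bar S/P_1}$. Note that $\rho_2$ is strictly decreasing.

*(a)* If $(R_1,R_2)=(\rho_1(\alpha),\rho_2(\alpha))$, then (A10) gives $\alpha P_1\le S'\le\bar S\le\alpha P_1$. Thus $S=\alpha P_1$ and $K=K_\alpha$. Admissibility forces $L=\mathrm{diag}(S,0)+\theta w_\alpha w_\alpha^T$ for some $\theta\in[0,1]$. For $x,y\ge0$, the function $[\psi(\theta x)-\psi(\theta y)]_+$ is nondecreasing in $\theta$. Therefore $E(L,S)\le\rho_{e,2}(\alpha)$.

*(b)* Put $\alpha=S'/P_1$ and $G=G_\alpha$. By (A10), only $R_{e,2}\le\rho_{e,2}(\alpha)$ remains to be shown. Since $\rho_{e,2}(\alpha)=[\frac12\log G+\delta(S')]_+$, it suffices to prove

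$$\Gamma:=G(1+g_1^TLg_1)-(1+g_2^TLg_2)\ge0 .$$

Let $y=\sqrt{P_2(P_1-S')}$ be the off-diagonal entry of $K_\alpha$, and let $d_k=P_k-L_{kk}\ge0$. The definition of $S'$ gives

$$S'-S=\frac{b^2(1+S)}{1+b^2S}(\bar S-S)\le\eta(\bar S-S).$$

By concavity of the square root,

$$y\ge(1-\eta)\sqrt{P_2(P_1-S)}+\eta\sqrt{P_2(P_1-\bar S)}.$$

Since $K\succeq\mathrm{diag}(\bar S,0)$ and $K\succeq L$, we have $\sqrt{P_2(P_1-\bar S)}\ge K_{12}\ge L_{12}-\sqrt{d_1d_2}$. Since $L\succeq\mathrm{diag}(S,0)$,

$$L_{12}\le\sqrt{P_2(P_1-S-d_1)}\le\sqrt{P_2(P_1-S)}-\tfrac12d_1\sqrt{P_2/P_1}.$$

Together these give

$$y-L_{12}\ge\tfrac12(1-\eta)d_1\sqrt{P_2/P_1}-\eta\sqrt{d_1d_2}. \tag{A11}$$

The expression $\Gamma$ vanishes at $L=K_\alpha$, so

$$\Gamma=(b^2-G)d_1+2(b-aG)(y-L_{12})+(1-a^2G)d_2 .$$

The number $G$ is a linear fractional function of $y$ with positive denominator, so it lies between $G_0$ and $G_1$. Condition (6) is affine in $G$ and therefore holds at $G$. By (A11), $\Gamma$ is at least the quadratic form of the matrix in (6) at $(\sqrt{d_1},\sqrt{d_2})$. Thus $\Gamma\ge0$.

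Finally, no $\rho(\alpha)$ dominates another, because $\rho_1$ strictly increases and $\rho_2$ strictly decreases. ■

***Proof of Theorem 6)*** For achievability, apply Theorem 2 with

$$K=L=\mathrm{diag}(S,0)+ww^T,\qquad w=\frac{\sqrt{P_1-S}}{|a|}\,(-a,1)^T .$$

The triple is admissible because $a^2P_2\ge P_1$. Since $g_1^Tw=0$, we have $\psi_1(L)=\psi(S)$. Thus (2) allows $R_{e,2}=R_2$ up to the bound in (7), together with the stated values of $R_1$ and $R_{e,1}$.

For the converse, $R_{e,2}=R_2$ gives a code sequence with $I(M_2;Y_1^n)=o(n)$. Put

$$U=\mathbb E[X_1^n|M_2],\qquad \tilde X=X_1^n-U,\qquad \hat S=\tfrac1n\mathbb E\|\tilde X\|^2,\qquad m=U+aX_2^n=\mathbb E[Y_1^n|M_2].$$

Then $\mathbb E\|U\|^2\le n(P_1-\hat S)$.

Given $M_2$, draw $k$ fresh independent samples from the conditional law of $Y_1^n$, and let $Q$ be their average. Conditional independence gives

$$I(Q;Y_2^n)\le I(Q;M_2)\le kI(M_2;Y_1^n),\qquad \mathbb E\|Q-m\|^2=n(1+\hat S)/k .$$

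Choose $k=k(n)\to\infty$ so slowly that both quantities are $o(n)$. Then $h(Y_2^n)\le h(Y_2^n-Q/a)+o(n)$. Moreover,

$$Y_2^n-Q/a=(b-1/a)U+b\tilde X+Z_2^n-(Q-m)/a,$$

and the four terms on the right are orthogonal. Consequently

$$H_2\le\psi(q(\hat S))+o(1),\qquad q(s):=b^2s+\frac{(1-ab)^2}{a^2}(P_1-s).$$

The function $q$ is nonincreasing because $ab\le\frac12$.

If $b\ge1$, then $R_{e,1}=0$ by Theorem 1, and $R_2\le\psi(q(0))$ by (A7). This is (7) with $S=0$.

If $b<1$, define $S$ by $C_1=\psi(S)$. The maximum entropy bound gives $S\le\hat S$, and (A9) gives $C_2\ge\psi(b^2S)$. By (A7) and (A8), up to $o(1)$,

$$R_1\le\psi(S),\qquad R_{e,1}\le\delta(S),\qquad R_2\le\psi(q(S))-\psi(b^2S).$$

The last expression is the bound in (7). Passing to a subsequence along which $S$ converges proves both assertions. ■

***Proof of Theorem 7)*** For the converse, we use the auxiliary variables of [1], [6], namely $W_t=(Y_1^{t-1},Y_{2,t+1}^n)$ and $V_t=(M_2,W_t)$. The identity (A3) holds for discrete entropy, with or without conditioning on $M_2$. Together with Fano's inequality it gives, up to $o(n)$,

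$$\begin{aligned}
nR_2&\le I(M_2;Y_2^n)\le\textstyle\sum_tI(V_t;Y_{2,t}),\\
n(R_1+R_2)&\le H(Y_2^n)+H(Y_1^n|M_2)-H(Y_2^n|M_2)\le\textstyle\sum_t\big[I(V_t;Y_{2,t})+H(Y_{1,t}|V_t)\big],\\
nR_{e,1}&\le H(Y_1^n|Y_2^n,M_2)\le\textstyle\sum_tH(Y_{1,t}|V_t,Y_{2,t}),\\
nR_{e,2}&\le I(M_2;Y_2^n)-I(M_2;Y_1^n)=\textstyle\sum_t\big[I(V_t;Y_{2,t}|W_t)-I(V_t;Y_{1,t}|W_t)\big].
\end{aligned}$$

Including a uniform time index in both $W$ and $V$ completes the converse.

For achievability, let $M_2=(M_0,M')$ select a superposition codeword $(w^n,v^n)$, at rates just below $I(W;Y_2)$ and $I(V;Y_2|W)$. This determines $x_2^n$. Randomly bin all sequences $y_1^n$, at a rate $R_1$ just below $H(Y_1|V)$. Any of these three rates is set to zero if its limit is zero.

The cognitive encoder selects the first sequence in bin $M_1$ that is jointly typical with $v^n$. It then draws $X_1^n$ memorylessly from $P_{X_1|VY_1}$. The selection succeeds with probability tending to one. When it does, receiver 1 observes the selected sequence exactly and reads its bin index. Receiver 2 decodes $M_0$ and then $M'$ by joint typicality.

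Fix a code for which the probabilities of error and of joint atypicality vanish. Up to terms that can be made an arbitrarily small multiple of $n$, typicality and Fano's inequality give

$$\begin{aligned}
H(Y_1^n|M_0)&\le nH(Y_1|W), & H(Y_1^n|M_2)&\ge nH(Y_1|V),\\
H(Y_2^n|M_2)&\le nH(Y_2|V), & H(Y_2^n|M_1,M_2)&\ge nH(Y_2|V,Y_1).
\end{aligned}$$

The last bound uses the memoryless choice of $X_1^n$. To the same accuracy,

$$I(M';Y_1^n|M_0)\le nI(V;Y_1|W),\qquad I(M_1;Y_2^n|M_2)\le nI(Y_1;Y_2|V).$$

Subtracting these leakages from the entropies of $M'$ and $M_1$ gives the stated equivocations. ■
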